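# False Selections by the Cross-Validated Kernel Group LASSO in a Categorical Varying-Coefficient Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Peng, Ren and Zhang (2017) select determinants of body mass index by smoothing across demographic groups with a cross-validated kernel and then applying an adaptive group LASSO tuned by a BIC-type criterion. They study fixed numbers $p$ of regressors and $r$ of categorical covariates, and leave the diverging case open. We find the order of the worst-case number of false selections when $p$ diverges and $r$ is fixed or diverging. We assume normal errors, sub-Gaussian regressors, boundedly many true regressors with strong effects, and $m$ groups of comparable size with $mp\le N^{1-\nu}$, where $N$ is the sample size and $\nu>0$. Suppose that the criterion charges $m\ln N$ per regressor and that the design eigenvalues are within a factor $\kappa\ge2$ of one another. Then the worst-case number lies between $\lfloor c\kappa p/\ln N\rfloor$ and $6\kappa p/\ln N$, for an absolute constant $c>0$. Uniform selection consistency therefore ends at $p$ of order $\ln N$, although the same procedure without smoothing is consistent throughout. We also give a fixed model in which adding pure-noise regressors destroys consistency at $p$ of order $\sqrt{N\ln N}$. In a further model with one weak effect, no bandwidth that reduces the pilot estimator's loss by a fixed fraction permits exact selection at any penalty level.

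*Key words and phrases.* Cross-validation, discrete kernel, group LASSO, lower bound, varying-coefficient regression.

## 1. Introduction

Health surveys offer many candidate determinants of body mass index (BMI), and their effects differ by age, gender and race. A separate regression for each demographic group is noisy, while a pooled regression hides the differences. Gao et al. (2017) resolve this in two stages. They first smooth across groups with the kernel estimator of Li, Ouyang and Racine (2013), choosing bandwidths by cross-validation. They then select regressors by an adaptive version of the group LASSO [Yuan and Lin (2006)], tuned by a modified BIC. Their theory fixes the numbers $p$ of regressors and $r$ of covariates. Their Section 5 leaves open what happens, and how the bandwidths should be chosen, when both diverge.

Related results suggest that a large $p$ should be harmless. BIC-type tuning tolerates polynomially many regressors in linear models [Wang, Li and Leng (2009)]. High-dimensional selection theory is available for the unsmoothed group LASSO [Lounici et al. (2011)], and for varying coefficients with a continuous index and smoothing parameters of prescribed order [Wei, Huang and Li (2011), Li, Ke and Zhang (2015)]. The kernel procedure itself descends from Wang and Xia (2009) and has been extended to mixed covariates by Han et al. (2021). We know of no result that says how many regressors it tolerates when its bandwidths are cross-validated.

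In this paper we address three questions: (1) how many false selections the procedure can make; (2) whether it can fail in a fixed model with strong effects; and (3) whether different tuning can help. We assume normal errors, sub-Gaussian regressors with bounded design eigenvalues, boundedly many true regressors, and $m$ groups of comparable size with $mp\le N^{1-\nu}$.

For (1), suppose that effects are strong and that the criterion charges $\lambda\ge m\ln N$ per regressor. We prove upper and lower bounds of order $\kappa mp/\lambda$, up to rounding, where $\kappa\ge 2$ bounds the ratio of the design eigenvalues. With $\lambda=m\ln N$, uniform consistency extends to $p$ of order $\ln N$ and no further. For (2), we construct a fixed model whose boundary is $p\asymp\sqrt{N\ln N}$. For (3), we construct a model with one weak effect in which every bandwidth giving a fixed proportional gain in the pilot's accuracy rules out exact selection, while the unsmoothed procedure succeeds.

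The mechanism is that cross-validation accepts a squared bias as large as the variance of all $mp$ coefficients. Because the smoother is a matrix-weighted average, a fixed share of that bias can fall on a few regressors whose true coefficients are zero.

Parts of this mechanism are known. Rice (1986) showed that smoothing at the optimal rate can bias the parametric part of a partial spline. Pooling heterogeneous regressions mixes their coefficients. This appears as contamination bias in Goldsmith-Pinkham, Hull and Kolesár (2024), and as sensitivity to covariate shift in Li, Cai and Li (2022) and He et al. (2024). Conflicts between prediction and selection are studied by Yang (2005) and Leng, Lin and Wahba (2006). Our contribution is to determine how much of this bias cross-validated bandwidths produce, and the resulting limits on selection.

Section 2 reviews the procedure and gives the matching bounds. Section 3 presents the examples, Section 4 returns to the BMI study, and Section 5 concludes. Assumptions are collected in Appendix A and proofs in Appendix B.

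## 2. Methodology

### 2.1. Brief review: the model and its bandwidths

We observe
$$Y_i=X_i'\beta_0(Z_i)+\varepsilon_i,\qquad i=1,\dots,N,$$
where $X_i\in\mathbb R^p$ and $Z_i\in\mathcal D=\prod_{l=1}^r\{0,\dots,c_l-1\}$ with all $c_l\ge2$. There are $m=|\mathcal D|$ groups. The model may depend on $N$, and "w.p.a.1" means with probability approaching one.

For an $m\times p$ matrix $B$, write $B(z)$ for row $z$ viewed as a vector, $B_s$ for column $s$, $B_S$ for the columns in $S$, and $\|B\|$ for the Frobenius norm. The support of $B$ is the set of its nonzero columns. The matrix $B_0$ has rows $\beta_0(z)$ and support $U$. Put
$$\beta_{\min}^2=\min_{s\in U}\|B_{0s}\|^2/m,\qquad \Sigma_z=m\Pr(Z_i=z)\,E[X_iX_i'\mid Z_i=z].$$
The eigenvalues of all $\Sigma_z$ lie in $[\alpha_1,\alpha_2]$, and $\kappa=\alpha_2/\alpha_1$.

For $\Theta=(\theta_1,\dots,\theta_r)\in[0,1]^r$, the normalized product kernel is the $m\times m$ matrix
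$$K_{zy}=\prod_{l=1}^r\frac{\theta_l^{1(z_l\ne y_l)}}{1+(c_l-1)\theta_l}.$$
We summarize it by
$$t=1-K_{zz},\qquad u=\prod_{l=1}^ru_l,\qquad u_l=\frac{1-\theta_l}{1+(c_l-1)\theta_l}.$$
Thus $t$ is the weight given to other groups. Separate regressions correspond to $\Theta=0$, and pooling to $\Theta=\mathbf 1$. The pilot estimator $\tilde B$ minimizes
$$Q(B)=\sum_{z\in\mathcal D}\sum_{i=1}^NK_{zZ_i}\{Y_i-X_i'B(z)\}^2 .$$
The bandwidth $\hat\Theta$ minimizes $CV(\Theta)=N^{-1}\sum_i\{Y_i-X_i'\tilde B_{-i}(Z_i)\}^2$, where $\tilde B_{-i}$ omits observation $i$.

The population counterpart of the pilot is
$$\eta(z)=\bar\Sigma_z^{-1}\sum_yK_{zy}\Sigma_y\beta_0(y),\qquad\bar\Sigma_z=\sum_yK_{zy}\Sigma_y.\tag{2.1}$$
Its support need not be contained in $U$. Define the loss
$$\mathcal L(B)=m^{-1}\sum_z\{B(z)-\beta_0(z)\}'\Sigma_z\{B(z)-\beta_0(z)\}.$$
Let $\delta^2=m^{-1}\sum_z\|\beta_0(z)-\bar\beta\|^2$, where $\bar\beta=m^{-1}\sum_z\beta_0(z)$.

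**Lemma 2.1.** *Let Assumptions 1 and 2 hold.*

1. *At $\hat\Theta$, $\mathcal L(\tilde B)\le\{(1+\sqrt2)^2+o_P(1)\}\,mp/N$.*
2. *If Assumption 3 also holds, then*
$$CV(\Theta)-CV(0)=\mathcal L(\eta)-\frac pN(m-\operatorname{tr}K^2)+o_P(1)\Big(\delta^2t^2+\frac{mp}Nt\Big),\tag{2.2}$$
*where the $o_P(1)$ is uniform over $\Theta\in[0,1]^r$.*

The remainder in (2.2) vanishes with $t$, so the expansion is informative for small as well as large bandwidths.

### 2.2. Variable selection on $X_i$

Given $\Theta$, the regularized estimator minimizes
$$Q(B)+\sum_{s=1}^p\gamma_s\|B_s\|.\tag{2.3}$$
Gao et al. (2017) take $\gamma_s=\tilde\gamma/\|\tilde B_s\|$; a zero pilot column is kept at zero. Call the solution $\hat B_{\tilde\gamma}$ and its support $S_{\tilde\gamma}$. The scalar $\tilde\gamma\ge0$ minimizes
$$N\ln Q(\hat B_{\tilde\gamma})+\lambda|S_{\tilde\gamma}|.\tag{2.4}$$
Denote the resulting estimator by $\hat B$ and its support by $\hat S(\Theta)$. Our results hold for any choice among minimizers.

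**Remark 2.1.** The modified BIC of Gao et al. (2017) is (2.4) with $\lambda=m\ln N$ if a retained regressor counts once for each group, and with $\lambda=\ln N$ if it counts once in total. They also delete covariates with $\hat\theta_l=1$. Deletion only merges identical rows of $\tilde B$ and $\hat B_{\tilde\gamma}$, so its sole effect is to lower the number of groups counted. Every version thus has $\ln N\le\lambda\le m\ln N$. We allow any random $\lambda$ with $0<\lambda\le\bar\lambda$, where $\bar\lambda$ is deterministic.

**Theorem 2.1.** *Let Assumptions 1 and 2 hold.*

1. *If $N\beta_{\min}^2/(mp+\bar\lambda)\to\infty$, then w.p.a.1*
$$U\subseteq\hat S(\hat\Theta)\qquad\text{and}\qquad|\hat S(\hat\Theta)\setminus U|\le6\kappa mp/\lambda .$$
2. *If $\lambda=m\ln N$ and $N\beta_{\min}^2/(m\ln N)\to\infty$, then $\hat S(0)=U$ w.p.a.1.*

The second part is of a familiar kind and serves as a benchmark. Our main result is that the first part cannot be improved beyond its constant.

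**Theorem 2.2.** *There is an absolute constant $c_0>0$ with the following property. Fix $\kappa>1$, take any sequence $(\mathcal D,p)$ satisfying Assumption 2, and let $\bar\lambda\ge m\ln N$. There are models satisfying Assumption 1 with this $\kappa$, having two true regressors with coefficients in $[1,3]$ in every group, such that for any $\lambda\le\bar\lambda$, w.p.a.1,*
$$|\hat S(\hat\Theta)\setminus U|\ \ge\ \Big\lfloor c_0\,\frac{(\kappa-1)^2}{\kappa}\,\frac{mp}{\bar\lambda}\Big\rfloor .$$

For $\kappa\ge2$ we have $(\kappa-1)^2/\kappa\ge\kappa/4$. When $\lambda=\bar\lambda$, the two bounds then agree in their dependence on $\kappa$, $m$, $p$ and $\lambda$. In particular, take $\lambda=m\ln N$ and $\beta_{\min}$ bounded away from zero. Selection is consistent in every admissible model if $p<\ln N/(6\kappa)$. It fails w.p.a.1 in some admissible model if $p\ge4\ln N/(c_0\kappa)$.

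The failure applies to every version in Remark 2.1. When $m$ is fixed, all these versions have a boundary of order $\ln N$.

## 3. Examples

### 3.1. Construction

Fix $\rho\in(0,1)$, and choose $\delta\in(0,1]$ and $1\le k\le p-2$. Let
$$\omega(z)=(\cos\phi(z),\ \sin\phi(z))',\qquad\phi(z)=2\pi\sum_lz_l/c_l .$$
For binary covariates this is a parity function, like the coefficients in Scenario 1.1 of Gao et al. (2017). Let $a\in\mathbb R^{p-2}$ have its first $k$ entries equal to $k^{-1/2}$ and the rest zero.

Draw independently a uniform $Z_i$, a pair $P_i$ of independent fair signs, and $V_i\sim N(0,I-\rho^2aa')$. Set
$$X_i=\begin{pmatrix}P_i\\ \rho\,\{\omega(Z_i)'P_i\}\,a+V_i\end{pmatrix},\qquad\beta_0(z)=\begin{pmatrix}(2,2)'+\delta\omega(z)\\0\end{pmatrix}.\tag{3.1}$$
We call regressors $3,\dots,k+2$ proxies. They have no effect on $Y_i$ in any group.

Since $\|\omega(z)\|=1$ and $\sum_yK_{zy}\omega(y)=u\,\omega(z)$,
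$$\Sigma_z=\begin{pmatrix}I&\rho\,\omega(z)a'\\\rho\,a\omega(z)'&I\end{pmatrix},\qquad\bar\Sigma_z=\begin{pmatrix}I&\rho u\,\omega(z)a'\\\rho u\,a\omega(z)'&I\end{pmatrix}.$$
The eigenvalues are $1,1\pm\rho$ and $1,1\pm\rho u$, respectively. Assumption 1 holds with $\kappa=(1+\rho)/(1-\rho)$. Assumption 3 holds with $q=3$, after rotating $a$ to a coordinate vector.

Substitution in (2.1) verifies that
$$\eta(z)=\begin{pmatrix}(2,2)'+\dfrac{\delta u(1-\rho^2)}{1-\rho^2u^2}\,\omega(z)\\[2mm] w\,a\end{pmatrix},\qquad w=\frac{\delta\rho(1-u^2)}{1-\rho^2u^2}.\tag{3.2}$$
Every $\Theta\ne0$ therefore gives the proxies nonzero target coefficients. In particular, the identification condition of Gao et al. (2017) for relevant covariates holds. Theorem 2.2 is proved with this family.

### 3.2. A fixed model

**Theorem 3.1.** *Consider (3.1) with $k=1$ under Assumption 2, and put*
$$\Lambda_N=\min\{N\delta^2,\ (mp)^2/(N\delta^2)\}.$$

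1. *If $\Lambda_N/(m\ln N)\to\infty$ and $\lambda\le m\ln N$, then $\hat S(\hat\Theta)\not\subseteq U$ w.p.a.1.*
2. *If $\Lambda_N/(m\ln N)\to0$ and $\lambda=m\ln N$, then $\hat S(\hat\Theta)=U$ w.p.a.1.*

Selection thus fails in the window $\ln N\ll N\delta^2/m\ll p^2/\ln N$. Now fix $\delta$ and $\mathcal D$. The law of the response, the covariates and the first three regressors does not change with $N$, and only independent noise regressors are added. With $\lambda=m\ln N$, the procedure is consistent for $p\ll\sqrt{N\ln N}$ and fails for $p\gg\sqrt{N\ln N}$.

### 3.3. Other bandwidths and penalties

Call the weights in (2.3) *ordered* if $\gamma_s\le\gamma_{s'}$ whenever $\|\tilde B_s\|>\|\tilde B_{s'}\|$. This includes equal weights and the adaptive weights at every level $\tilde\gamma$.

**Theorem 3.2.** *Take (3.1) with $k=1$ and $p-1$ regressors. Append, as regressor $p$, an independent fair sign with constant coefficient $\beta_*>0$. Let Assumption 2 hold and suppose that*
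$$m\ln N\ll N\beta_*^2\ll N\delta^2\ll mp .$$
*Write $\ell(\Theta)$ for $\mathcal L(\tilde B)$ at bandwidth $\Theta$, and fix $\vartheta\in(0,1)$.*

1. *$\ell(\mathbf 1)/\ell(0)=1/m+o_P(1)$.*
2. *W.p.a.1 the following holds simultaneously for $\hat\Theta$ and for all $\Theta$ with $\ell(\Theta)\le\vartheta\ell(0)$: no ordered weights give the minimizer of (2.3) support $U$.*

In this model $\hat S(0)$ with $\lambda=m\ln N$ is consistent, by Theorem 2.1. Smoothing can greatly improve the pilot, yet even an oracle cannot find one bandwidth that serves both purposes.

The theorem also locates the signal strength needed at $\hat\Theta$ when $p\gg\ln N$. The condition $N\beta_{\min}^2\gg mp$ suffices, by Theorem 2.1 with $\lambda=7\kappa mp$. No condition of smaller order does, however the penalty is tuned.

### 3.4. Other designs

The special form of (3.1) is not needed for failure.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, with $\mathcal D$ fixed and $Z_i$ uniform. Suppose that the first $q$ regressors have a fixed joint law with $Z_i$, and that the rest are standard normal and independent of each other and of these variables. Partition $\{1,\dots,q\}$ into fixed nonempty sets $U$ and $V$, and suppose that*
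$$\Gamma_z=\Sigma_{z,UU}^{-1}\Sigma_{z,UV}$$
*is not constant in $z$. Then the following holds for Lebesgue-almost every $h:\mathcal D\to\mathbb R^U$. If $\beta_{0U}(z)=\mathbf 1+\delta_Nh(z)$ with $\ln N\ll N\delta_N^2\ll p$, and $\lambda\le m\ln N$, then $\hat S(\hat\Theta)\not\subseteq U$ w.p.a.1.*

The condition on $\Gamma_z$ is exactly what allows $\eta$ to leave the true support. If $\Gamma_z\equiv\Gamma$, the normal equations for $V$ at a vector supported on $U$ are $\Gamma'$ times those for $U$. Then $\eta_V=0$ for every $\Theta$.

## 4. Implications for the BMI study

The application of Gao et al. (2017) has $N=16{,}593$, $p=48$ and $m=32$, so $p$ is about five times $\ln N$. The reported bandwidths are $0.1158$, $0.1979$ and $0.0703$, for covariates with 2, 4 and 4 categories. They give $t\approx0.54$, so more than half of the kernel weight falls on other groups. Fixed-dimensional theory with relevant covariates gives $t=O_P(1/N)$.

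Our theorems do not show that any reported determinant is spurious. They are asymptotic, and the survey's smallest groups lie outside our assumptions. They do suggest a check, namely repeating the selection without smoothing. Gao et al. (2017) report that this gives the same variables, which supports their list.

## 5. Conclusions with discussions

Under Assumptions 1 and 2, with strong effects, $\kappa\ge2$ and a charge of $m\ln N$ per regressor, the worst-case number of false selections has order $\kappa p/\ln N$, up to rounding. The loss comes from tuning the bandwidths on all $p$ regressors. Under the conditions of Theorem 2.1(2), one can instead select at $\Theta=0$ and then cross-validate on the retained regressors. This reproduces the oracle cross-validated estimator w.p.a.1.

We have not found the best constants in Theorems 2.1 and 2.2. We have also not treated groups with fewer observations than regressors. In particular, Assumption 2 limits $r$ to order $\ln N$.

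## Appendix A: Assumptions

The constants $M,\alpha_1,\alpha_2,\nu$ and $q$ do not depend on $N$.

**Assumption 1.**

1. The observations are i.i.d., and $\varepsilon_i\sim N(0,1)$ is independent of $(X_i,Z_i)$.
2. For all $z$, $M^{-1}\le m\Pr(Z_i=z)\le M$, and the eigenvalues of $\Sigma_z$ lie in $[\alpha_1,\alpha_2]\subset(0,\infty)$.
3. $E[\exp\{(v'X_i)^2/M^2\}\mid Z_i=z]\le2$ for all $z$ and all unit vectors $v$.
4. $1\le|U|\le M$ and $\max_z\|\beta_0(z)\|\le M$.

**Assumption 2.** $p\to\infty$ and $mp\le N^{1-\nu}$, where $\nu\in(0,1)$.

**Assumption 3.** $Z_i$ is uniform. After a nonrandom orthogonal change of coordinates, $X_i$ consists of a block $X_i^{(1)}\in\mathbb R^q$ and a block $X_i^{(2)}\sim N(0,I_{p-q})$. The second block is independent of $(X_i^{(1)},Z_i)$ and has zero coefficients.

Unit error variance is a normalization, since rescaling $Y$ changes neither $\hat\Theta$ nor the selected set. Assumption 3 is used only for the examples.

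## Appendix B: Proofs

### B.1. Preliminaries

Positive constants $c,C$ depend only on the fixed constants in the assumptions and statements, unless we say otherwise. For $p\times p$ matrices we use the operator norm.

The matrix $K$ is the Kronecker product of the matrices $u_lI+(1-u_l)c_l^{-1}\mathbf 1\mathbf 1'$. It is symmetric and doubly stochastic, and it has an orthonormal eigenbasis that does not depend on $\Theta$. Its eigenvalues have maximum $1$, minimum $u\ge0$ and mean $1-t$. These facts, Gershgorin's theorem and $m\ge2$ give
$$t\le1-u\le2t,\qquad mt\le m-\operatorname{tr}K^2\le2mt,\qquad\operatorname{tr}K^2\ge1+mu^2/2.\tag{B.1}$$

Put $n=N/m$ and $x_i=X_i/\sqrt n$. *From now on all coefficient matrices, including $B_0$ and $\eta$, are multiplied by $\sqrt n$.* Fitted values and the adaptive penalty are unchanged. The scalars $\delta,w,\beta_*,\beta_{\min}$ keep their meaning. Define
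$$G_z=\sum_{i:Z_i=z}x_ix_i',\qquad\xi(z)=\sum_{i:Z_i=z}x_i\varepsilon_i,\qquad A_z=\sum_yK_{zy}G_y .$$
Let $AB$ have rows $A_zB(z)$, and let $\|B\|_A^2=\sum_zB(z)'A_zB(z)$. We use the same notation for $G$, $\Sigma$ and $\bar\Sigma$. Then $N\mathcal L(B)=\|B-B_0\|_\Sigma^2$ and
$$Q(B)=Q(\tilde B)+\|B-\tilde B\|_A^2,\qquad\tilde B=H+E,$$
where $H(z)=A_z^{-1}\sum_yK_{zy}G_yB_0(y)$ and $AE=K\xi$.

Let $\hat\varepsilon_i$ be the residuals at $\Theta=0$. Let $\Pi_S$ be the $A$-orthogonal projection onto matrices supported in $S$, and put
$$\chi(S)=\sum_z\xi(z)_S'(G_{z,SS})^{-1}\xi(z)_S .$$
The function $(v,A)\mapsto v'A^{-1}v=\max_y(2y'v-y'Ay)$ is jointly convex, and $K$ is doubly stochastic. Hence
$$\|\Pi_SE\|_A^2=\sum_z(K\xi)(z)_S'(A_{z,SS})^{-1}(K\xi)(z)_S\le\chi(S).\tag{B.2}$$

Given the design, the matrix $\zeta$ with rows $G_z^{-1/2}\xi(z)$ has independent standard normal entries, and $\chi(\{1,\dots,p\})=\|\zeta\|^2$. Finally, put
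$$\epsilon_N=N^{-\nu/3},\quad\tau^2=m\min(p,\ln N),\quad a_-=\min_z\lambda_{\min}(A_z),\quad a_+=\max_z\|G_z\|.$$

**Lemma B.1.** *Under Assumptions 1 and 2, the following hold w.p.a.1, simultaneously for all $\Theta$.*

1. *$\max_z\|G_z-\Sigma_z\|$, $\max_z\|A_z-\bar\Sigma_z\|$ and $\max_i\|x_i\|^2$ are at most $\epsilon_N$.*
2. *$\sum_i\hat\varepsilon_i^2=N(1+o(1))$. Every minimizer $B$ of (2.3) satisfies $\sum_i\hat\varepsilon_i^2\le Q(B)\le\sum_iY_i^2\le N(1+E[Y_1^2])$.*
3. *$\|\zeta\|^2=mp(1+o(1))$, $\chi(U)=o(m\ln N)$, and $\chi(S)-\chi(U)\le(1-\nu/2)|S\setminus U|\,m\ln N$ for all $S\supseteq U$.*
4. *$\|E_s\|^2\le6\tau^2/a_-$ and $\|(AE)_s\|^2\le6a_+\tau^2$ for all $s$.*

*Proof.* (1) Chernoff's bound shows that all group sizes are within a factor $1+O(\sqrt{\ln N/n})$ of their means. Condition on the $Z_i$. For $k$ i.i.d. sub-Gaussian vectors in $\mathbb R^p$, the sample second-moment matrix is within $\max(d,d^2)$ of its mean with probability at least $1-2e^{-cx^2}$, where $d=(C\sqrt p+x)/\sqrt k$ [Vershynin (2012), Remark 5.40]. Take $x=C\sqrt{\ln N}$ and a union bound over groups. The bound for $A_z$ follows by averaging. A union bound over coordinates gives $\max_i\|x_i\|^2\le Cp\ln N/n$.

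(2) Given the design, $\sum_i\hat\varepsilon_i^2\sim\chi^2_{N-mp}$. No coefficient vector fits a group better than that group's least squares estimate, and the columns of $K$ sum to one. This gives the lower bound on $Q$. The upper bounds follow by comparison with $B=0$ and from Chebyshev's inequality.

(3) The first two claims follow from the conditional $\chi^2$ laws. We use
$$\Pr(\chi^2_d\ge dx)\le(xe^{1-x})^{d/2},\qquad x>1.\tag{B.3}$$
If $|S\setminus U|=j$, then $\chi(S)-\chi(U)\sim\chi^2_{mj}$. Since $m\ge2$, the last claim fails with probability at most $\sum_{j\ge1}(ep\,N^{-1+\nu/2}\ln N)^j\to0$.

(4) By (B.2), $a_-\|E\|^2\le\|\zeta\|^2$ for every value of $\zeta$. Also $\|\xi\|^2\le a_+\|\zeta\|^2$ and $\|(AE)_s\|\le\|\xi_s\|$. This settles the case $p\le\ln N$.

The same inequalities show that, given the design and for fixed $\Theta$, the Gaussian vectors $\sqrt{a_-}E_s$ and $\xi_s/\sqrt{a_+}$ have covariance at most $I_m$. Consider the grid of mesh $N^{-3}$ in $[0,1]^r$. Since $r\le m/2$, there are at most $(2N^4)^{m/2}$ pairs of a grid point and a column. By (B.3) with $x=5\ln N$, all the corresponding squared norms are at most $5m\ln N$ w.p.a.1.

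Moving to the nearest grid point changes each row of $K$ by at most $2\sum_l(c_l-1)N^{-3}\le2mN^{-3}$ in $\ell_1$. It therefore changes $a_-$ by $O(mN^{-3})$ and $E$ by $O(mN^{-3}\sqrt{mp})$. The claim follows. ∎

We work on this event below.

### B.2. Proof of Lemma 2.1

Let $B^{\rm ols}$ be the pilot at $\Theta=0$, so that $B^{\rm ols}(z)=B_0(z)+G_z^{-1/2}\zeta(z)$. Put
$$D=\tilde B-B^{\rm ols},\quad f_i=x_i'D(Z_i),\quad h_i=(1-t)\,x_i'A_{Z_i}^{-1}x_i,\quad v_i=(1-h_i)^{-2}-1 .$$
Then $0\le h_i\le C\epsilon_N$. The deletion formula for weighted least squares gives
$$N\,CV(\Theta)=\sum_i(\hat\varepsilon_i-f_i)^2\{1+v_i(\Theta)\},\qquad\sum_i\hat\varepsilon_if_i=0,\qquad\sum_if_i^2=\|D\|_G^2.\tag{B.4}$$

*Part 1.* Since $v_i\ge0$ and $CV(\hat\Theta)\le CV(0)$, at $\hat\Theta$ we have
$$\|D\|_G^2\le\sum_i\hat\varepsilon_i^2v_i(0)\le(2+o(1))\sum_i\hat\varepsilon_i^2h_i(0).$$
Given the design, the last sum is a Gaussian quadratic form. Its mean is at most $\sum_ih_i(0)=mp$ and its variance is at most $2\sum_ih_i(0)^2\le2mp$. Thus $\|D\|_G^2\le(2+o_P(1))mp$. As $\|B^{\rm ols}-B_0\|_G=\|\zeta\|$, the triangle inequality and Lemma B.1 finish this part.

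*Part 2.* Both sides of (2.2) are invariant under orthogonal changes of $X_i$, so we use the coordinates of Assumption 3. Each $\Sigma_z$ is then block diagonal, with second block $I$. Define
$$(\mathcal TB)(z)=A_z^{-1}\sum_{y\ne z}K_{zy}G_y\{B(y)-B(z)\},$$
and define $\mathcal T_0$ likewise with $\bar\Sigma_z,\Sigma_y$ in place of $A_z,G_y$. Both operators annihilate matrices with equal rows. The off-diagonal part of $K$ has row and column sums $t$. By Cauchy–Schwarz, both operators have norm at most $Ct$, and their difference has norm at most $C\epsilon_Nt$.

Now $H-B_0=\mathcal TB_0$, $\eta-B_0=\mathcal T_0B_0$ and $D=\mathcal TB^{\rm ols}$. Therefore
$$\begin{gathered}\|H-B_0\|+\|\eta-B_0\|\le Ct\sqrt N\delta,\qquad\|H-\eta\|\le C\epsilon_Nt\sqrt N\delta,\\ \|D\|\le Ct(\sqrt N\delta+\sqrt{mp}).\end{gathered}\tag{B.5}$$

Let $\zeta^{(2)}$ be $\zeta$ with its first $q$ columns set to zero. Since $p\to\infty$, we have $\|B^{\rm ols}-B_0-\zeta^{(2)}\|=o_P(\sqrt{mp})$. Also $\mathcal T_0\zeta^{(2)}=(K-I)\zeta^{(2)}$. Hence, uniformly in $\Theta$,
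$$\|D-(\eta-B_0)-(K-I)\zeta^{(2)}\|=o_P(1)\,t(\sqrt N\delta+\sqrt{mp}).$$
The two leading terms lie in different blocks.

If $\varphi_1,\dots,\varphi_m$ is the common eigenbasis of the kernels, (B.1) gives
$$\Big|\|(K-I)\zeta^{(2)}\|^2-p\operatorname{tr}(I-K)^2\Big|\le4t^2\sum_j\Big|\|\varphi_j'\zeta^{(2)}\|^2-p\Big|=t^2O_P(m\sqrt p).$$
Consequently,
$$\|D\|_G^2=N\mathcal L(\eta)+p\operatorname{tr}(I-K)^2+o_P(1)\,t^2(N\delta^2+mp).\tag{B.6}$$

To treat the leverages, put
$$\iota_i=n^{-1}\Big\{\big|\|X_i^{(2)}\|^2-p\big|+\|X_i^{(1)}\|^2+\epsilon_Np\Big\}.$$
Then $E[\iota_i^2]=o(p^2/n^2)$. Suppose that a matrix $W$ is within $O(\epsilon_N)$ of a bounded block-diagonal matrix with second block $I$. Then $x_i'Wx_i=p/n+O(\iota_i)$. This applies to $G_z^{-1}$ and, for $t>0$, to
$$t^{-1}\{G_z^{-1}-(1-t)A_z^{-1}\}=A_z^{-1}\Big(t^{-1}\sum_{y\ne z}K_{zy}G_y\Big)G_z^{-1}.$$
The derivative of $(1-h)^{-2}$ is $2+O(\epsilon_N)$ on the relevant range. It follows that
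$$v_i(0)=2p/n+O(\iota_i),\qquad v_i(\Theta)-v_i(0)=-t\{2p/n+O(\iota_i)\}.$$
Since $\hat\varepsilon_i^2$ has mean at most one given the design, Markov's inequality yields $\sum_i\hat\varepsilon_i^2\iota_i=o_P(mp)$ and $\sum_i\hat\varepsilon_i^2\iota_i^2=o_P(m^2p^2/N)$.

By (B.4),
$$N\{CV(\Theta)-CV(0)\}=\sum_if_i^2(1+v_i)-2\sum_i\hat\varepsilon_if_iv_i+\sum_i\hat\varepsilon_i^2\{v_i(\Theta)-v_i(0)\}.$$
The first sum is $(1+o(1))\|D\|_G^2$, and the third is $-(2+o_P(1))tmp$. In the second, the constant part $2(1-t)p/n$ of $v_i$ contributes zero, by (B.4). What remains is at most $\|D\|_G\,o_P(mp/\sqrt N)=o_P(1)\,tmp$, by (B.5) and the boundedness of $\delta$.

Combine these estimates with (B.6) and the identity $\operatorname{tr}(I-K)^2-2mt=\operatorname{tr}K^2-m$. ∎

### B.3. Two lemmas on the selected model

Write $g=A(\tilde B-B)$. A matrix $B$ minimizes (2.3) if and only if
$$2g_s=\gamma_sB_s/\|B_s\|\ \text{ when }B_s\ne0,\qquad2\|g_s\|\le\gamma_s\ \text{ when }B_s=0.\tag{B.7}$$
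The first lemma uses the standard witness construction [Wainwright (2009)] and the comparison with a reference tuning parameter used by Wang, Li and Leng (2009).

**Lemma B.2.** *Let Assumptions 1 and 2 hold, and let $\Theta$ be a random bandwidth with $\|H-B_0\|_A\le d_N$ w.p.a.1, where $d_N$ is deterministic. Put $\Delta=d_N+\tau$ and $b=\sqrt N\beta_{\min}$, and suppose that $\Delta^2+\bar\lambda=o(b^2)$. Write*
$$\hat S=\hat S(\Theta),\qquad j=|\hat S\setminus U|,\qquad\Psi=\|\Pi_{\hat S\cup U}(\tilde B-B_0)\|_A .$$
*Then w.p.a.1*
$$\lambda(j-|U\setminus\hat S|)\le(1+o(1))\Psi^2+o(\Delta^2),\tag{B.8}$$
*and $\Psi\le cb$ implies $U\subseteq\hat S$. If also $\lambda=m\ln N$ and $d_N^2=o(\lambda)$, then $\hat S=U$ w.p.a.1.*

*Proof.* By Lemma B.1(4), $\|\tilde B_s\|\ge b/2$ on $U$ and $\|\tilde B_s\|\le C\Delta$ off $U$. Moreover $\|\Pi_U\tilde B-B_0\|_A\le d_N+C\|(AE)_U\|\le C\Delta$.

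Let $\check B$ minimize the adaptive criterion among matrices supported in $U$, with $\tilde\gamma=C'\Delta^2$. Its first-order conditions give $\|\check B-\Pi_U\tilde B\|_A\le C\tilde\gamma/b=o(\Delta)$. Since $A(\tilde B-\check B)=A(H-\check B)+AE$, for $s\notin U$ and large $N$ we get
$$2\|\{A(\tilde B-\check B)\}_s\|\,\|\tilde B_s\|\le C\Delta^2,$$
with $C$ independent of $C'$. Choose $C'\ge C$. Then $\check B=\hat B_{\tilde\gamma}$ by (B.7), and
$$Q(\check B)=Q(\Pi_U\tilde B)+o(\Delta^2)\le Q(B_0)+o(\Delta^2).$$

Let $B^+=\Pi_{\hat S\cup U}\tilde B$. Pythagoras' theorem gives $Q(B_0)=Q(B^+)+\Psi^2$ and $Q(\hat B)=Q(B^+)+\|\hat B-B^+\|_A^2$. Compare $\hat B$ with $\check B$ in (2.4) and use $\ln x\le x-1$:
$$\lambda(j-|U\setminus\hat S|)\le\frac N{Q(\hat B)}\Big\{\Psi^2+o(\Delta^2)-\|\hat B-B^+\|_A^2\Big\}.$$
By Lemma B.1(2), $c\le N/Q(\hat B)\le1+o(1)$. This proves (B.8).

If a true regressor is missed, then $\|\hat B-B^+\|_A\ge\sqrt{a_-}\,b-\Psi$. For $\Psi\le\sqrt{a_-}\,b/3$, the right side of the last display is then at most $-cb^2$. The left side is at least $-M\bar\lambda$, a contradiction.

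For the final claim, (B.2) gives $\Psi\le d_N+\chi(\hat S\cup U)^{1/2}$. By Lemma B.1(3), the right side of (B.8) is at most $(1-\nu/4)j\lambda+o(\lambda)$, uniformly in $j$. Hence
$$\nu j/4\le|U\setminus\hat S|+o(1).$$
Thus $j$ is bounded, so $\Psi=O(\sqrt\lambda)=o(b)$ and $U\subseteq\hat S$. The same inequality now forces $j=0$. ∎

The second lemma shows that the tuned estimator follows any sparse approximation to $H$, whether or not it has the true support.

**Lemma B.3.** *Suppose that Lemma B.1(4) holds at $\Theta$, and that $1/a_-$, $a_+$ and $\sum_iY_i^2/N$ are at most $C_1$. Let $\bar\lambda\ge\max(\lambda,m\ln N)$, and let $\eta$ be supported in $T$. Then*
$$\|\eta_{T\setminus\hat S(\Theta)}\|^2\le C_2\big\{\|H-\eta\|^2+\bar\lambda\,|T\cup\hat S(\Theta)|\big\},$$
*where $C_2$ depends only on $C_1$.*

*Proof.* Constants here depend only on $C_1$. Put $R=H-\eta$ and $\Phi=\|R\|^2+\bar\lambda|T|$. Let $j(B)$ count the nonzero columns of $B$ outside $T$, and set
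$$F(B)=Q(B)-Q(\eta)=\|B-\eta\|_A^2-2\langle B-\eta,AR+AE\rangle .$$
By Lemma B.1(4), the inner product is at most $C\|B-\eta\|\{\Phi+\bar\lambda j(B)\}^{1/2}$ in absolute value. Hence
$$c\|B-\eta\|^2\le F(B)+C\{\Phi+\bar\lambda j(B)\}.\tag{B.9}$$

Let $B^*$ equal $\tilde B$ on $T$ and zero elsewhere. Then $\|B^*-\eta\|^2\le C\Phi$, so $F(B^*)\le C\Phi$. The adaptive penalty of $B^*$ is at most $\tilde\gamma|T|$.

Take $\tilde\gamma=L\bar\lambda$ with $L\ge1$, and write $J=j(\hat B_{\tilde\gamma})$. Comparison with $B^*$ and (B.9) give
$$F(\hat B_{\tilde\gamma})\le CL\Phi,\qquad\|\hat B_{\tilde\gamma}-\eta\|^2\le C(L\Phi+\bar\lambda J).$$
For $s\in S_{\tilde\gamma}\setminus T$, (B.7) yields
$$\tilde\gamma=2\|g_s\|\|\tilde B_s\|\le\|g_s\|^2+\|R_s+E_s\|^2,\qquad g=A(\eta-\hat B_{\tilde\gamma}+R)+AE .$$
Summing over these $s$ gives $L\bar\lambda J\le C_3(L\Phi+\bar\lambda J)$, with $C_3\ge1$ independent of $L$. Choose $L=2C_3$. Then $\bar\lambda|S_{\tilde\gamma}|\le C\Phi$ and $F(\hat B_{\tilde\gamma})\le C\Phi$.

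Because $\hat B$ minimizes (2.4), we have $N\ln\{Q(\hat B)/Q(\hat B_{\tilde\gamma})\}\le C\Phi$. The inequalities $x-y\le x\ln(x/y)$ and $Q(\hat B)\le C_1N$ now give $F(\hat B)\le C\Phi$. Apply (B.9) to $\hat B$, and note that $\|\eta_{T\setminus\hat S(\Theta)}\|\le\|\hat B-\eta\|$. ∎

### B.4. Proofs of the theorems

**Proof of Theorem 2.1.** At $\hat\Theta$, Lemmas 2.1(1) and B.1(1) give, w.p.a.1,
$$\Psi^2\le\|\tilde B-B_0\|_A^2\le(\kappa+o(1))\|\tilde B-B_0\|_\Sigma^2\le5.9\,\kappa mp .$$
As $\|E\|_A\le\|\zeta\|$, Lemma B.2 applies with $d_N=C\sqrt{mp}$. We have $\Psi=o(b)$, so $U\subseteq\hat S(\hat\Theta)$, and (B.8) gives part 1.

At $\Theta=0$ we have $H=B_0$. Part 2 is the final claim of Lemma B.2 with $d_N=0$. ∎

**Proof of Theorem 2.2.** Let $J$ be the asserted lower bound. Use (3.1) with
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad N\delta^2(1-\rho^2)=\frac{mp}{10},\qquad k=\max(1,2J).$$
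For large $N$ we have $\delta\le1$, and also $k\le p-2$ because $J=O(p/\ln N)$.

At $\Theta=\mathbf 1$, (3.2) gives $\mathcal L(\eta)=\delta^2(1-\rho^2)$, and $\operatorname{tr}K^2=1$. Since $CV(\hat\Theta)\le CV(\mathbf 1)$, (2.2) shows that at $\hat\Theta$
$$\operatorname{tr}K^2\le1+m/10+o_P(m).$$
By (B.1), $u^2\le1/5+o_P(1)$, so $u\le1/2$ w.p.a.1. Then $\bar\Sigma_z\succeq I/2$. Also $\Sigma_z\preceq2I$ and $E[Y_1^2]=9+\delta^2\le10$. Lemma B.3 therefore applies with $C_1=11$ and $T=\{1,\dots,k+2\}$, and its constant $C_2$ is absolute.

The $k$ proxy columns of $\eta$ have equal norms. By (3.2), their squared norms sum to
$$Nw^2\ge\frac9{16}N\delta^2\rho^2=\frac9{640}\,\frac{(\kappa-1)^2}\kappa\,mp .$$
By (B.5), $\|H-\eta\|^2=o(mp)$.

Suppose that $|\hat S(\hat\Theta)\setminus U|<J$. Then $J\ge1$, at least half of the proxies are omitted, and $|T\cup\hat S(\hat\Theta)|\le5J$. Lemma B.3 gives
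$$\frac9{1280}\,\frac{(\kappa-1)^2}\kappa\,mp\le o(mp)+5C_2c_0\,\frac{(\kappa-1)^2}\kappa\,mp .$$
With $c_0=1/(1000C_2)$ this is false for large $N$. ∎

**Proof of Theorem 3.1.** By (3.2) and (B.1), $w\ge\delta\rho t$. With (B.5), this gives $\mathcal L(\eta)\asymp\delta^2t^2$. By (2.2) and (B.1), w.p.a.1 and for all $\Theta$,
$$cN\delta^2t^2-3mpt\le N\{CV(\Theta)-CV(0)\}\le CN\delta^2t^2-mpt/2 .$$
Let $\hat t$ be the value of $t$ at $\hat\Theta$. Comparison with $\Theta=0$ gives $\hat t\le3mp/(cN\delta^2)$.

The function $t$ takes every value in $[0,1/2]$. At $t_0=\min\{1/2,\ mp/(4CN\delta^2)\}$ the upper bound is at most $-mpt_0/4$, so $\hat t\ge t_0/12$. Thus $N\delta^2\hat t^2\asymp\Lambda_N$ w.p.a.1.

If $\hat S(\hat\Theta)\subseteq U$, Lemma B.3 with $T=\{1,2,3\}$ and (B.5) give
$$c\Lambda_N\le Nw^2\le o(\Lambda_N)+Cm\ln N .$$
This proves part 1. Part 2 follows from Lemma B.2, since (B.5) permits $d_N^2=C\Lambda_N$ and $b^2\ge N$. ∎

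**Proof of Theorem 3.2.** Assumption 3 holds with $q=4$. Formula (3.2) is unchanged on the first $p-1$ columns, and $\eta_p=B_{0p}$.

We have $N\ell(0)=mp(1+o_P(1))$. At $\Theta=\mathbf 1$, the rows of $E$ all equal the pooled least squares noise, so $\|E\|_G^2\sim\chi_p^2$. Also $\|H-B_0\|=o(\sqrt{mp})$ by (B.5). This proves part 1.

By (B.5), $\sqrt{N\ell(\Theta)}\ge\sqrt{N\ell(0)}-Ct\sqrt{mp}$. Thus $\ell(\Theta)\le\vartheta\ell(0)$ forces $t\ge t_0$ for some constant $t_0\in(0,1/5]$. At $\hat\Theta$, comparison with $\mathbf 1$ in (2.2) gives $\operatorname{tr}K^2\le1+o_P(m)$. By (B.1), $\hat t\ge1/5$ w.p.a.1. It remains to treat all $\Theta$ with $t\ge t_0$, and the estimates below are uniform over them.

Let $T=\{1,2,3,p\}$. We have $\|\eta_3\|\ge\rho t_0\sqrt N\delta$ and $\|\eta_1\|,\|\eta_2\|\ge\sqrt N$. In contrast, $\|\eta_p\|$, $\|H-\eta\|$ and $\tau$ are $o(\sqrt N\delta)$. Column $p$ therefore has strictly the smallest pilot norm in $T$, and ordered weights satisfy $\gamma_s\le\gamma_p$ for $s\in T$.

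Suppose that a minimizer $B$ of (2.3) has support $U=\{1,2,p\}$. By (B.7), $\|g_T\|\le2\|g_p\|$.

Put $W=\eta-B$. It is supported in $T$, and $\|W\|\ge\|\eta_3\|$. Since $g=AW+A(H-\eta)+AE$, Lemma B.1 gives
$$\|g_T-(\bar\Sigma W)_T\|=o(\|W\|).$$
The matrix $\bar\Sigma W$ is supported in $T$, so $\|g_T\|\ge(1-\rho-o(1))\|W\|$.

On the other hand, $(\bar\Sigma W)_p=\eta_p-B_p$, and $g_p$ is a nonnegative multiple of $B_p$. Hence
$$\|g_p\|=\langle g_p,B_p/\|B_p\|\rangle\le\|\eta_p\|+o(\|W\|)=o(\|W\|).$$
This contradicts $\|g_T\|\le2\|g_p\|$. ∎

**Proof of Theorem 3.3.** Let $\Omega_z$ be the leading $q\times q$ block of $\Sigma_z$, and extend $h(z)$ by zeros on $V$. Consider the linear map
$$\mathcal M(h)=\Big[\Big(\sum_y\Omega_y\Big)^{-1}\sum_y\Omega_yh(y)\Big]_V .$$
Choose $z,z'$ and $v$ with $(\Gamma_z-\Gamma_{z'})'v\ne0$. Take $h(z)=\Omega_{z,UU}^{-1}v$, $h(z')=-\Omega_{z',UU}^{-1}v$, and $h=0$ elsewhere. Then $f=\sum_y\Omega_yh(y)$ vanishes on $U$ and is nonzero on $V$. Thus
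$$f_V'\mathcal M(h)=f'\Big(\sum_y\Omega_y\Big)^{-1}f>0 .$$
So $\mathcal M$ is not the zero map, and $\mathcal M(h)\ne0$ for almost every $h$.

Fix such an $h$. Since $N\delta_N^2=o(p)$, comparison with $\mathbf 1$ in (2.2) gives $\operatorname{tr}K^2\to1$ in probability at $\hat\Theta$. Hence $K\to m^{-1}\mathbf 1\mathbf 1'$, and (2.1) gives
$$\|\eta_V\|^2/(N\delta_N^2)\to\|\mathcal M(h)\|^2>0$$
in probability. If $\hat S(\hat\Theta)\subseteq U$, Lemma B.3 with $T=\{1,\dots,q\}$ and (B.5) give $\|\eta_V\|^2\le o(N\delta_N^2)+O(\ln N)$. As $N\delta_N^2\gg\ln N$, this event has probability tending to zero. ∎
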